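# Softmax Attention Is No Harder to Learn than Its Scores and Values

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head is built from a class of score functions and a class of value functions. Edelman, Goel, Kakade and Zhang (2022) bounded its statistical capacity by covering these two classes on every token of every training sequence, which introduces a dependence on the context length $T$. We show that softmax attention needs no such dependence, whatever the scores and values are. At every sample size, the worst-case Gaussian complexity of a softmax head with unit-bounded values is at most an absolute constant times the sum of the complexities of its scores and values. The inequality has no logarithmic factors, requires no structure or bound on the scores, and is optimal up to the constant. It removes the context length and the logarithms of the sample size from the generalization bounds for norm-bounded deep Transformers. We also show that the result uses more than the smoothness of the softmax: under the Jacobian condition of the earlier theorem alone, a factor $\log T$ in the sample complexity is necessary.

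## 1 Introduction

An attention head may consult any of $T$ tokens, and it learns from data which ones to consult. This suggests a basic statistical question: *how much harder is it to learn an attention head than to learn its components on single tokens?*

Edelman et al. (2022) gave a general answer. Their Theorem 4.2 bounds the covering number of a head on $m$ sequences by the $\ell_\infty$ covering numbers of its scores and values on $mT$ tokens. For Transformers, this gives a sample complexity proportional to $\log T$. Later work removed this factor for particular linear parameterizations, using stronger norm constraints or allowing a dependence on rank or dimension.

We remove it from the general theorem. For any score class $\mathcal S$ and any class $\mathcal V$ of vector values of norm at most $B$, we prove

$$\mathcal G_m(\mathsf{Att}(\mathcal S,\mathcal V))\le C\,\big(B\,\mathcal G_m(\mathcal S)+\mathcal G_m(\mathcal V)\big),$$

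where $\mathcal G_m$ is the worst-case Gaussian complexity and $C$ is an absolute constant. The left side concerns $m$ sequences of any length, while the right side concerns $m$ single tokens. The scores may be bilinear forms, neural networks, learned position biases or nonparametric functions. Both sides use the same complexity measure, so the inequality can be iterated through the layers of a network.

Two lower bounds accompany this result. The first shows that the inequality can be reversed, up to a constant, for every class of scores bounded by one. The second constructs a normalization function that satisfies the hypotheses of Edelman et al. and forces a dependence on $T$.

### 1.1 Related work

**Norm-based capacity bounds for Transformers.** Trauger and Tewari (2024) obtain bounds free of $T$ when the inputs are bounded in $\ell_1$ or the weights are bounded in entrywise $\ell_1$ norm. Truong (2024) gives $T$-free, rank-dependent bounds for one layer. Li et al. (2026) derive fast rates under such constraints. Sakai and Imaizumi (2026) use Schatten norms to trade dependence on depth against dependence on width, and retain a factor $\log T$. These analyses rely on the linear parameterization of the head. Yang, Srebro and Li (2026) study the complementary question of VC dimension.

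**Contraction inequalities.** For arbitrary base classes, the closest results concern general Lipschitz aggregations of $T$ function values. The $\ell_\infty$ contraction inequality of Foster and Rakhlin (2019) loses a factor $\tilde O(\sqrt T)$. The multi-instance bounds of Sabato and Tishby (2012) apply one function to all $T$ items, as we do, and lose polylogarithmic factors in $T$. We know of no earlier constant-factor inequality for softmax attention.

**Borrowed tools.** Bounding the relative-entropy risk of a fitted Gibbs distribution by uniform convergence is a known technique (Dudík et al., 2007; Domingo-Enrich et al., 2021). So is passing from cumulative risk to mutual information and packing numbers (Haussler and Opper, 1997; Yang and Barron, 1999). Lemma A.3 follows the information-theoretic selection bound of Russo and Zou (2016). The multi-layer application uses the chain rule of Maurer (2016).

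## 2 Background and notation

We write $\|\cdot\|$ for the Euclidean norm. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the columns. The notation $\lesssim$ hides **only absolute constants**.

**Complexity measures.** For a class $\mathcal F$ of functions into $\mathbb R^k$, define

$$\mathcal G_m(\mathcal F)=\sup_{x_1,\dots,x_m}\ \frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\langle g_i,f(x_i)\rangle,$$

where the $g_i$ are independent standard Gaussian vectors. The points $x_i$ may repeat. For $k=1$, replacing the $g_i$ by uniform signs gives the worst-case Rademacher complexity $\mathcal R_m(\mathcal F)$. The two agree up to absolute constants (Lemma A.1).

**Generalization bounds.** For a bounded Lipschitz loss, the generalization error of a real-valued class is uniformly $O(\mathcal R_m(\mathcal F)+\sqrt{\log(1/\delta)/m})$ with probability $1-\delta$ (Bartlett and Mendelson, 2002). Edelman et al. use covering numbers to bound $\mathcal R_m$, and we bound it directly. Our bounds also control the empirical $\ell_2$ covering number, since Sudakov's inequality gives $\log\mathcal N_2(\mathcal F;\varepsilon)\lesssim m\,\mathcal G_m(\mathcal F)^2/\varepsilon^2$.

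## 3 An abstraction of softmax attention

Let $\mathcal X$ be any set of *tokens*. A token carries everything on which its score or value may depend, such as an embedding, a position and the query.

**Definition 3.1 (Softmax head).** For $s:\mathcal X\to\mathbb R$, $v:\mathcal X\to\mathbb R^k$ and a context $X=(x_1,\dots,x_T)$, let

$$\mathsf{Att}(s,v)(X)=\frac{\sum_{t=1}^T e^{s(x_t)}\,v(x_t)}{\sum_{t=1}^T e^{s(x_t)}}.$$

The class $\mathsf{Att}(\mathcal S,\mathcal V)=\{\mathsf{Att}(s,v):s\in\mathcal S,\ v\in\mathcal V\}$ is defined on all nonempty finite contexts.

Contexts in one sample may have different lengths, so fixed masks are allowed. The softmax head of Edelman et al. is $\phi_{\rm out}\circ\mathsf{Att}(\mathsf{Score},\phi_{\rm in})$, where each token is an input paired with the query.

## 4 Capacity bounds for softmax attention

### 4.1 Capacity of a general softmax head

**Theorem 4.1 (Contraction for softmax attention).** There is an absolute constant $C$ with the following property. Let $\mathcal S$ be any class of functions $\mathcal X\to\mathbb R$, and let $\mathcal V$ be any class of functions $\mathcal X\to\mathbb R^k$ with $\|v(x)\|\le B$. Then, for every $m\ge1$,

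$$\mathcal G_m(\mathsf{Att}(\mathcal S,\mathcal V))\le C\,\big(B\,\mathcal G_m(\mathcal S)+\mathcal G_m(\mathcal V)\big).$$

For $k=1$, the same holds with $\mathcal R_m$ in place of $\mathcal G_m$.

A fixed $L_{\rm out}$-Lipschitz output map $\phi_{\rm out}$ multiplies the bound by $L_{\rm out}$. For softmax heads, Theorem 4.1 thus replaces the $mT$ points in the earlier theorem by $m$ points. It also avoids the loss incurred by an entropy integral.

**Proof overview.** We first show that the scores induce few attention patterns at constant accuracy. Consider $M$ contexts and a finite family of scores $s=(s_\theta)_{\theta\in\Theta}$. Let $p_{\theta,i}$ be the softmax distribution on the positions of context $i$.

**Lemma 4.2 (Few attention patterns).** Let $0<\eta\le1$, and suppose $\mathcal G_m(s)\le\eta/32$. Then $\Theta$ can be partitioned into $N$ cells, with $\log N\lesssim m\,\mathcal G_m(s)^2/\eta^2$, such that each cell has a center $\theta_0$ satisfying

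$$\frac1M\sum_{i=1}^M\mathrm{KL}(p_{\theta_0,i}\,\|\,p_{\theta,i})\le\eta\quad\text{for all }\theta\text{ in the cell}.$$

The proof treats attention weights as distributions that can be learned from sampled tokens. It never approximates the scores on all tokens.

Within a cell, we split the attention weights into two parts. One part is dominated by a multiple of the center's weights, and ordinary contraction handles it. The other part is *another softmax head*, multiplied by a weight that is small on average. The next lemma turns this small weight into a small complexity. For $u\in\mathbb R^m$, write $\|u\|_{(4)}=(\frac1m\sum_i u_i^4)^{1/4}$.

**Lemma 4.3 (Small multipliers).** Let $h_\theta:[m]\to\mathbb R$ and $F_\theta:[m]\to\mathbb R^k$ be finite families with $\|e^{h_\theta}\|_{(4)}\le a$ and $\|F_\theta(i)\|\le1$. Then

$$\frac1m\,\mathbb E\max_\theta\sum_{i=1}^m e^{h_\theta(i)}\langle g_i,F_\theta(i)\rangle\lesssim a\,\big(\mathcal G_m(h)+\mathcal G_m(F)\big).$$

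Together, these lemmas show that the best constant $C_*$ in Theorem 4.1 satisfies $C_*\le C+C_*/2$. The argument uses a single scale, so no logarithm appears. The full proofs are in Appendix A.

### 4.2 Capacity of concrete heads

Suppose that embeddings and queries have norm at most one. Appendix A.5 gives the following estimates.

| Score of token $x_t$ for query $x_\tau$ | Constraint | $\mathcal G_m(\mathcal S)$ |
|---|---|---|
| $x_\tau^\top W_{QK}x_t$ | $\lVert W_{QK}\rVert_F\le R$ | $\le R/\sqrt m$ |
| $\sum_j a_j\tanh\langle u_j,(x_t,x_\tau)\rangle$ | $\lVert a\rVert_1\le R_1$, $\lVert u_j\rVert\le R_2$ | $\lesssim R_1R_2/\sqrt m$ |
| position bias $\beta(t-\tau)$ | $\beta(0)=0$, total variation $\le R$ | $\lesssim R/\sqrt m$ |

Theorem 4.1 transfers each rate to the head. Sums of these scores are also covered, because $\mathcal G_m$ is subadditive.

The position biases show what is gained by avoiding $\ell_\infty$ covers. On a context of length $T$, this class has $T-1$ free parameters, and it contains $T-1$ step functions at pairwise $\ell_\infty$ distance $R$. Both its parameter count and its $\ell_\infty$ covering number therefore grow with $T$. Our bound for the head does not.

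**Corollary 4.4 (Transformer head).** Let $\sigma$ be $L_\sigma$-Lipschitz, and let the rows of $X$ have norm at most $B_X$. Consider the heads

$$X\mapsto\sigma\big(W_V^\top X^\top\mathsf{softmax}(XW_{QK}^\top x_\tau)\big)$$

with $d\times d$ weights satisfying $\|W_{QK}\|_F\le B_{QK}$, $\|W_V\|_2\le B_V$ and $\|W_V\|_{2,1}\le B_V^{2,1}$. This class satisfies

$$\mathcal G_m\lesssim\frac{L_\sigma B_X\big(B_VB_{QK}B_X^2+B_V^{2,1}\sqrt{\log 2d}\big)}{\sqrt m}.$$

### 4.3 Capacity of multi-layer Transformers

We use the architecture of Edelman et al. Let $\Pi$ project each row onto the unit ball, and let $\sigma$ be $L_\sigma$-Lipschitz with $\sigma(0)=0$. The input $Y^{(1)}=X$ has rows of norm at most one, and

$$Y^{(l+1)}=\Pi\Big(\sigma\Big(\Pi\big(\mathsf{RowSoftmax}(Y^{(l)}W_{QK}^{(l)}Y^{(l)\top})\,Y^{(l)}W_V^{(l)}\big)\Big)W_C^{(l)}\Big).$$

All weight matrices have dimensions at most $d$ and spectral norm at most $C_2$. We also require that $\|W_V^{(l)}\|_{2,1}$, $\|W_C^{(l)}\|_{2,1}$ and $\|W_{QK}^{(l)}\|_F$ be at most $C_{2,1}$. The last condition is weaker than a $(2,1)$ bound. Let $\mathcal F^{(L)}$ consist of the maps $X\mapsto\langle w,Y^{(L+1)}_{\texttt{[CLS]}}\rangle$ with $\|w\|\le B_w$.

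**Theorem 4.5.** There is an absolute constant $C$ such that, with $\rho=CL_\sigma C_2^2(1+C_2)$,

$$\mathcal R_m(\mathcal F^{(L)})\lesssim\frac{B_w}{\sqrt m}\Big(1+L_\sigma(1+C_2)^2\,C_{2,1}\sqrt{\log 2d}\ \sum_{l=0}^{L-1}\rho^l\Big).$$

Theorem 4.7 of Edelman et al., combined with the entropy integral, gives a factor $\sqrt{\log(dmT)}\,\log m$ where Theorem 4.5 has $\sqrt{\log 2d}$. Our per-layer factor $\rho$ exceeds theirs by an absolute constant. When $C_2\ge2$ and $L_\sigma\ge1$, both depth dependences are $(C_2L_\sigma)^{O(L)}$.

## 5 Lower bounds

Neither term in Theorem 4.1 can be reduced. This can be seen for any class of scores bounded by one, after adding a null token and one value function.

**Proposition 5.1 (Reverse inequality).** Suppose every $s\in\mathcal S$ satisfies $|s|\le1$ and vanishes at a token $x_0$. Suppose $\mathcal V$ contains the function equal to $0$ at $x_0$ and to $Be_1$ elsewhere. Then, already on contexts of any fixed even length,

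$$\mathcal G_m(\mathsf{Att}(\mathcal S,\mathcal V))\ge\max\{B\,\mathcal G_m(\mathcal S)/6,\ \mathcal G_m(\mathcal V)\}.$$

Edelman et al. allow any continuously differentiable map $\mathsf{Norm}$ from $\mathbb R^T$ to the simplex whose Jacobian has bounded entrywise $\ell_1$ norm. In that generality, their dependence on $T$ is unavoidable.

**Proposition 5.2 (Other normalizations).** Let $\ell,r\ge1$ be integers and $T=2^\ell$. There exist a smooth normalization with Jacobian norm at most $8$, a linear score class with $\mathcal G_m(\mathcal S)\le\sqrt{r/m}$, and one fixed $\pm1$-valued value function, such that the resulting heads satisfy

$$\mathcal G_m\ge\sqrt{\frac{r\log_2T}{\pi m}}\qquad\text{for all }m\ge r\ell.$$

The same lower bound holds for sparsemax, the Euclidean projection onto the simplex.

With the same scores and values, the softmax gives $\mathcal G_m\lesssim\sqrt{r/m}$. Both propositions are proved in Appendix B.

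## 6 Conclusion and future work

Up to an absolute constant, a softmax head has no more worst-case capacity than its scores and values have on single tokens. The context length can enter the bound only through those two classes, for example through the score magnitude needed to isolate one position.

The constant in our proof is large, and it is paid once per layer in Theorem 4.5. Finding its sharp value is open. It would also be useful to have a version that depends on the data distribution rather than on worst-case samples.

## Appendix A. Proofs of capacity bounds

On a fixed sample, an expected supremum is the supremum of the corresponding expectations over finite subclasses. We therefore work with families indexed by a finite set $\Theta$. An object is *fixed* if it does not depend on $\theta$. For a family $F$ on $[m]$, put

$$\widehat{\mathcal G}(F)=\frac1m\,\mathbb E\max_\theta\sum_{i=1}^m\langle g_i,F_\theta(i)\rangle\ \le\ \mathcal G_m(F).$$

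### A.1 Useful lemmas

The following facts are standard (see Ledoux and Talagrand, 1991). We include short proofs.

**Lemma A.1.**

(a) $\widehat{\mathcal G}$ and $\mathcal G_m$ are seminorms on families and vanish on fixed functions. The sequence $n\,\mathcal G_n(F)$ is nondecreasing. In particular, adding points at which $F$ is fixed does not increase $\mathcal G_m(F)$.

(b) If $\|F_\theta-F_{\theta'}\|\le L_1\|H_\theta-H_{\theta'}\|+L_2\|H'_\theta-H'_{\theta'}\|$ pointwise, then $\widehat{\mathcal G}(F)\le\sqrt2\,(L_1\widehat{\mathcal G}(H)+L_2\widehat{\mathcal G}(H'))$. The same holds for $\mathcal G_m$. The factor $\sqrt2$ is not needed if $L_2=0$.

(c) If $\bar F_\theta(x)=\mathbb E_{y\sim q_x}F_\theta(y)$ for fixed distributions $q_x$, then $\mathcal G_m(\bar F)\le\mathcal G_m(F)$.

(d) For $n\le m$, we have $\mathcal G_n(F)\le\sqrt{2m/n}\,\mathcal G_m(F)$. Also, $\|F_\theta(x)-F_{\theta'}(x)\|\le4\sqrt m\,\mathcal G_m(F)$.

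(e) For fixed $u\in[0,\infty)^m$, we have $\widehat{\mathcal G}(uF)\le3\|u\|_{(4)}\,\mathcal G_m(F)$.

(f) If $\frac1m\sum_i\|F_\theta(i)\|^2\le1$ for all $\theta$, and $\Theta$ is split into $N$ cells, then $\widehat{\mathcal G}(F)\le\max_{\rm cell}\widehat{\mathcal G}(F|_{\rm cell})+\sqrt{2\log N/m}$.

(g) For real-valued $F$, we have $\mathcal R_m(F)\le\sqrt{\pi/2}\,\mathcal G_m(F)\lesssim\mathcal R_m(F)$.

*Proof.* Parts (a) and (c) follow from Gaussian symmetry and Jensen's inequality. Part (b) is the Sudakov–Fernique inequality.

For (d), repeat each of $n$ points $j=\lfloor m/n\rfloor\ge m/(2n)$ times. With (a), this gives $m\,\mathcal G_m\ge\sqrt j\,n\,\mathcal G_n$, which is the first claim. The second follows from $\|F_\theta(x)-F_{\theta'}(x)\|\le\sqrt{2\pi}\,\mathcal G_1(F)$.

For (e), assume $\|u\|_{(4)}=1$ and write $u=\int_0^\infty\mathbf 1\{u>\tau\}\,d\tau$. The set $\{u>\tau\}$ has at most $m\min(1,\tau^{-4})$ elements. By (d), its contribution is at most $\sqrt2\min(1,\tau^{-2})\,\mathcal G_m(F)$. Now integrate over $\tau$.

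For (f), the normalized maximum over each cell is an $m^{-1/2}$-Lipschitz function of $g$. Apply Gaussian concentration and the sub-Gaussian maximal inequality.

For (g), write $g_i=\epsilon_i|g_i|$ with uniform signs $\epsilon_i$. Jensen's inequality gives the first bound. The repetition argument for (d), with $\mathbb E|\epsilon_1+\dots+\epsilon_j|\ge\sqrt{j/2}$, gives $(n/m)\mathcal R_n\le2\sqrt{n/m}\,\mathcal R_m$. Decomposing $(|g_i|)_i$ into level sets as in (e) then gives $\mathcal G_m\le2\mathcal R_m\int_0^\infty\Pr(|g_1|>\tau)^{1/2}\,d\tau$. ∎

**Splitting the exponential.** For $0<\delta\le1/8$, let $K=\log(1/\delta)\ge1$. Let $\psi$ equal $-K$ on $(-\infty,1]$, equal $0$ on $[K+1,\infty)$, and be linear in between. Define

$$c(z)=e^{z+\psi(z)},\qquad b(z)=e^z-c(z).\tag{1}$$

We use the following properties.

- $\psi$ is $1$-Lipschitz.
- $c(z)\le e^z$ for all $z$, and $c(z)=\delta e^z$ for $z\le1$.
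- $b$ takes values in $[0,e/\delta]$ and is $(e/\delta)$-Lipschitz. Indeed, $b=0$ on $[K+1,\infty)$, while $0\le b(z)\le e^z$ and $|b'(z)|\le e^z$ almost everywhere.

### A.2 Counting attention patterns

Let $\Omega$ be the set of pairs $(i,t)$, where $i\in[M]$ and $t$ is a position in context $i$. We regard scores and values as functions on $\Omega$, which does not increase their complexities. Define

$$P_\theta(i,t)=\frac{p_{\theta,i}(t)}M,\qquad\Lambda(\theta)=\frac1M\sum_i\log\sum_te^{s_\theta(i,t)},\qquad\gamma=\sqrt m\,\mathcal G_m(s).$$

Writing $Pf$ for the integral of $f$ against $P$, we have

$$\mathrm{KL}(P_\theta\|P_{\theta'})=P_\theta(s_\theta-s_{\theta'})+\Lambda(\theta')-\Lambda(\theta).\tag{2}$$

Lemma A.1(d) gives $|s_\theta-s_{\theta'}|\le4\gamma$, so (2) is at most $8\gamma$.

Let $\hat P_n$ be the empirical measure of $n\le m$ independent draws from a distribution $P$ on $\Omega$. Symmetrization and Lemma A.1(d,g) give, for either sign,

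$$\mathbb E\max_{\theta'}\ \pm(\hat P_n-P)s_{\theta'}\le2\mathcal R_n(s)\le4\gamma/\sqrt n.\tag{3}$$

**Lemma A.2.** Let $\theta$ be random. Given $\theta$, let $\xi_1,\dots,\xi_n$ be independent draws from $P_\theta$, where $n\le m$. Then the mutual information satisfies $I(\theta;\xi_{1:n})\le16\gamma\sqrt n$.

*Proof.* Choose $\hat\theta_0$ arbitrarily. For $j\ge1$, let $\hat\theta_j$ maximize $\theta'\mapsto\hat P_js_{\theta'}-\Lambda(\theta')$. By (2) and maximality,

$$\mathrm{KL}(P_\theta\|P_{\hat\theta_j})\le(\hat P_j-P_\theta)(s_{\hat\theta_j}-s_\theta).$$

For each $\theta$, the right side has expectation at most $4\gamma/\sqrt j$, by (3).

Let $Q$ be the law on $\Omega^n$ under which $\xi_{j+1}$, given $\xi_{1:j}$, has distribution $P_{\hat\theta_j}$. It does not depend on $\theta$. The chain rule for relative entropy gives

$$\mathrm{KL}(P_\theta^{\otimes n}\|Q)\le8\gamma+\sum_{j=1}^{n-1}\frac{4\gamma}{\sqrt j}\le16\gamma\sqrt n.$$

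Finally, $I(\theta;\xi_{1:n})\le\mathbb E_\theta\,\mathrm{KL}(P_\theta^{\otimes n}\|Q)$ for any such $Q$. ∎

*Proof of Lemma 4.2.* Define a seminorm on signed measures by $\|\nu\|_s=\max_{\theta,\theta'}\nu(s_\theta-s_{\theta'})$. Choose a maximal set of centers whose distributions $P_\theta$ are pairwise more than $\eta$ apart, and let $N$ be its size. Assign each $\theta$ to a center $\theta_0$ within distance $\eta$. By (2),

$$\mathrm{KL}(P_{\theta_0}\|P_\theta)+\mathrm{KL}(P_\theta\|P_{\theta_0})=(P_\theta-P_{\theta_0})(s_\theta-s_{\theta_0})\le\eta.$$

This proves the required closeness.

To bound $N$, we may assume $N\ge2$. All distances are at most $8\gamma$, so $\gamma/\eta>1/8$. Put $n=\lceil(32\gamma/\eta)^2\rceil$. Then $\sqrt n\le40\gamma/\eta$, and $n\le m$ by hypothesis.

Draw $\theta$ uniformly from the centers, and then draw $n$ samples from $P_\theta$. By (3), $\mathbb E\|\hat P_n-P_\theta\|_s\le8\gamma/\sqrt n\le\eta/4$. By Markov's inequality, the center nearest to $\hat P_n$ is $\theta$ with probability at least $1/2$. Fano's inequality and Lemma A.2 give

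$$\tfrac12\log N\le\log2+16\gamma\sqrt n\lesssim\gamma^2/\eta^2.\qquad∎$$

The next estimate handles the case in which $\mathcal G_m(s)$ is too large for Lemma 4.2.

**Lemma A.3.** Let $M=m$ and $\|v_\theta\|\le1$, and put $A_\theta(i)=\sum_tp_{\theta,i}(t)v_\theta(i,t)$. Then

$$\widehat{\mathcal G}(A)\le6\,\mathcal G_m(v)+8\sqrt{\mathcal G_m(s)}.$$

*Proof.* Let $\theta=\theta(g)$ attain the maximum defining $\widehat{\mathcal G}(A)$. Given $g$, draw $\xi_j=(i_j,t_j)$ independently from $P_\theta$ for $j\le m$. Then

$$m\,\widehat{\mathcal G}(A)=\mathbb E\sum_j\langle g_{i_j},v_\theta(\xi_j)\rangle\le\mathbb E\,\Psi(g,\xi),\qquad\text{where }\Psi(g,\xi)=\max_{\theta'}\sum_j\langle g_{i_j},v_{\theta'}(\xi_j)\rangle.$$

Let $u_i=\#\{j:i_j=i\}$. This count is binomial with parameters $m$ and $1/m$, so $\mathbb Eu_i^2\le2$ and $\mathbb Eu_i^4\le15$.

Fix $\xi$, and let $\nu$ be the standard Gaussian law. Grouping the terms of $\Psi$ by context and applying Lemma A.1(c,e) gives $\int\Psi(\cdot,\xi)\,d\nu\le3m\|u\|_{(4)}\mathcal G_m(v)$. Moreover, $\Psi(\cdot,\xi)$ is $\|u\|$-Lipschitz. Gaussian concentration and the Donsker–Varadhan inequality therefore give

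$$\mathbb E[\Psi(g,\xi)\mid\xi]\le3m\|u\|_{(4)}\,\mathcal G_m(v)+\|u\|\sqrt{2\,\mathrm{KL}(\mathrm{Law}(g\mid\xi)\,\|\,\nu)}.$$

The mean of this divergence is $I(g;\xi)\le I(\theta;\xi)\le16m\,\mathcal G_m(s)$, by data processing and Lemma A.2. Take expectations and apply Cauchy–Schwarz, using $\mathbb E\|u\|_{(4)}\le2$ and $\mathbb E\|u\|^2\le2m$. ∎

### A.3 Proof of Lemma 4.3

Fix $m$ and $k$, and let $C_*$ be the least constant for which the lemma holds for all families. By shifting $h$, we may assume $a=1$. Put $\Gamma=\mathcal G_m(h)+\mathcal G_m(F)$. Since $e^h\le m^{1/4}$, Lemma A.1(b) shows that $C_*\le\sqrt2\,m^{1/4}<\infty$. Take $\delta=1/8$ and $\eta=\delta^8$.

**Case 1: $\mathcal G_m(h)>\eta/128$.** Group the indices $\theta$ by the vector $u=\lceil e^{h_\theta}\rceil$. This vector has positive integer entries and $\|u\|_{(4)}\le2$, so $\sum_iu_i\le2m$. There are thus at most $\binom{2m}m\le4^m$ groups. Within a group,

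$$\|e^{h_\theta}F_\theta-e^{h_{\theta'}}F_{\theta'}\|\le u\,|h_\theta-h_{\theta'}|+u\,\|F_\theta-F_{\theta'}\|.$$

Lemma A.1(b,e,f) gives $\widehat{\mathcal G}(e^hF)\lesssim\Gamma+1\lesssim\Gamma$.

**Case 2: $\mathcal G_m(h)\le\eta/128$.** Apply Lemma 4.2 to a single context with tokens $1,\dots,m$ and scores $4h_\theta$. Denote its softmax distributions by $\pi_\theta$. Since $\sum_ie^{4h_\theta(i)}\le m$, we have $e^{4h_\theta(i)}\le m\pi_\theta(i)$.

Work in a cell with center $\theta_0$. Put $u_i=(m\pi_{\theta_0}(i))^{1/4}$, so that $\|u\|_{(4)}=1$. Let $z_\theta=h_\theta-\log u$ and $E_\theta=\{i:z_\theta(i)>1\}$. On $E_\theta$ we have $\pi_\theta>e^4\pi_{\theta_0}$. Pinsker's inequality then gives $(1-e^{-4})\pi_\theta(E_\theta)\le\sqrt{\eta/2}$, and hence

$$\frac1m\sum_{i\in E_\theta}e^{4h_\theta(i)}\le\pi_\theta(E_\theta)\le\delta^4.\tag{4}$$

By (1),

$$e^hF=u\,b(z)F+e^{h+\psi(z)}F.$$

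The first term has $\widehat{\mathcal G}\lesssim\Gamma$, by Lemma A.1(b,e).

In the second term, the multiplier equals $\delta e^h$ outside $E_\theta$ and is at most $e^h$ on $E_\theta$. By (4), its $\|\cdot\|_{(4)}$ norm is at most $2\delta$. Also, $\mathcal G_m(h+\psi(z))\le2\mathcal G_m(h)$. By the definition of $C_*$, the second term has $\widehat{\mathcal G}\le4\delta C_*\Gamma=C_*\Gamma/2$.

Combining the cells by Lemma A.1(f) adds $\sqrt{2\log N/m}\lesssim\Gamma$.

The two cases give $C_*\le C+C_*/2$ for an absolute constant $C$. Since $C_*$ is finite, $C_*\le2C$. ∎

### A.4 Proof of Theorem 4.1

By scaling, assume $B=1$. Fix $m$ and $k$. An *instance* consists of $m$ contexts of any lengths and a finite family $(s_\theta,v_\theta)$ on their positions, with $\|v_\theta\|\le1$. Write $A=\mathsf{Att}(s,v)$, viewed as a family on $[m]$, and put $\Gamma=\mathcal G_m(s)+\mathcal G_m(v)$. Let $C_*$ now be the least constant such that $\widehat{\mathcal G}(A)\le C_*\Gamma$ for every instance.

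This constant is finite. Indeed, the softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ (Edelman et al., Appendix A.2). Lemma A.1(d) therefore gives $\|A_\theta(i)-A_{\theta'}(i)\|\lesssim\sqrt m\,\Gamma$, and so $C_*\lesssim\sqrt{mk}$.

Any list of $m$ contexts from an instance, with repetitions, forms another instance whose $\Gamma$ is no larger. Thus every instance satisfies

$$\mathcal G_m(\mathsf{Att}(s,v))\le C_*\big(\mathcal G_m(s)+\mathcal G_m(v)\big).\tag{5}$$

This also covers scalar values, by embedding $\mathbb R$ in $\mathbb R^k$.

Let $\delta\le1/8$ be a constant to be chosen, and put $\eta=\delta^8$. The constants hidden by $\lesssim$ below do not depend on $\delta$. If $\mathcal G_m(s)>\eta/32$, Lemma A.3 gives $\widehat{\mathcal G}(A)\lesssim\delta^{-4}\Gamma$. Otherwise, apply Lemma 4.2 with $M=m$, and restrict all families to one cell with center $\theta_0$.

**Step 1: center the scores.** Let $q_i=p_{\theta_0,i}$, and write $q[f](i)=\sum_tq_i(t)f(i,t)$. Define

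$$z_\theta=s_\theta-s_{\theta_0}-q[s_\theta-s_{\theta_0}],\qquad Z_\theta=q[e^{z_\theta}].$$

We suppress $\theta$ from now on. Lemma A.1(a,c) gives $\mathcal G_m(z)\le2\mathcal G_m(s)$. We have $p_i(t)=q_i(t)e^{z(i,t)}/Z(i)$ and $q[z]=0$. Hence $\log Z(i)=\mathrm{KL}(q_i\|p_i)$, and so

$$Z\ge1,\qquad\frac1m\sum_i\log Z(i)\le\eta.\tag{6}$$

**Step 2: decompose the head.** With $b$ and $c$ as in (1), set

$$\tilde A=\frac{q[b(z)v]}{\delta+q[b(z)]},\qquad A'=\frac{q[c(z)v]}{q[c(z)]},\qquad\lambda=\frac{q[c(z)]}Z.$$

Both $\tilde A$ and $A'$ have norm at most one. Since $A=(q[b(z)v]+q[c(z)v])/Z$ and $q[b(z)]/Z=1-\lambda$, we have the identity

$$A=\tilde A+\lambda\,(A'-\tilde A)+\delta\,\tilde A/Z.\tag{7}$$

**Step 3: the first term.** By Lemma A.1(b,c), both $q[b(z)v]$ and $q[b(z)]$ have $\mathcal G_m\lesssim\Gamma/\delta$. For vectors $x,x'$ and scalars $y\ge\|x\|$, $y'\ge\|x'\|$,

$$\Big\|\frac x{\delta+y}-\frac{x'}{\delta+y'}\Big\|\le\frac{\|x-x'\|+|y-y'|}\delta.$$

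Another application of Lemma A.1(b) gives

$$\mathcal G_m(\tilde A)\lesssim\delta^{-2}\Gamma.\tag{8}$$

**Step 4: the second term.** We first show that $\lambda$ is small. For every real $x$, we have $e^x\mathbf 1\{x>1\}\le4(e^x-1-x)$. Since $q[z]=0$, this gives

$$p_i\{z>1\}\le4\,\frac{Z(i)-1}{Z(i)}\le4\log Z(i).$$

These probabilities are at most one. By (6), their fourth powers therefore average to at most $4\eta\le\delta^4$. Since $\lambda(i)\le\delta+p_i\{z>1\}$, we conclude that $\|\lambda\|_{(4)}\le2\delta$.

Next, we express $A'$ and $\log\lambda$ through softmax heads:

$$A'=\mathsf{Att}\big(\log q+z+\psi(z),\ v\big),\qquad\log\lambda=K\int_0^1\mathsf{Att}\big(\log q+z+\tau\psi(z),\ \psi(z)/K\big)\,d\tau.$$

The second identity follows by differentiating $\tau\mapsto\log q[e^{z+\tau\psi(z)}]$. All the score families here have complexity at most $2\mathcal G_m(z)\le4\Gamma$. The values $\psi(z)/K$ lie in $[-1,0]$ and have complexity at most $2\Gamma$. By (5),

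$$\mathcal G_m(A')\le5C_*\Gamma,\qquad\mathcal G_m(\log\lambda)\le6KC_*\Gamma.$$

Apply Lemma 4.3 with $h=\log\lambda$, $F=(A'-\tilde A)/2$ and $a=2\delta$. Together with (8), it gives

$$\widehat{\mathcal G}\big(\lambda(A'-\tilde A)\big)\lesssim\delta\,(KC_*+\delta^{-2})\,\Gamma.\tag{9}$$

**Step 5: the third term.** Give the existing tokens scores $\log q+z$ and value $0$. Add to each context one token with score $0$ and value $1$. This head outputs $o=1/(1+Z)$, so (5) and Lemma A.1(a) give $\mathcal G_m(o)\le2C_*\Gamma$.

By (6), $o\le1/2$. On this range, $1/Z=o/(1-o)$ is a $4$-Lipschitz function of $o$. Since $1/Z$ and $\|\tilde A\|$ are at most one, Lemma A.1(b) and (8) give

$$\widehat{\mathcal G}(\delta\tilde A/Z)\lesssim\delta\,(C_*+\delta^{-2})\,\Gamma.\tag{10}$$

**Step 6: solve for the constant.** Substitute (8), (9) and (10) into (7). Combining the cells by Lemma A.1(f) adds $\sqrt{2\log N/m}\lesssim\delta^{-8}\Gamma$. Every instance, including those with $\mathcal G_m(s)>\eta/32$, therefore satisfies

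$$\widehat{\mathcal G}(A)\le C_0\big(\delta^{-8}+\delta\log(1/\delta)\,C_*\big)\Gamma$$

for an absolute constant $C_0$. Choose $\delta$ so that $C_0\,\delta\log(1/\delta)\le1/2$. Then $C_*\le C_0\delta^{-8}+C_*/2$. Since $C_*$ is finite, $C_*\le2C_0\delta^{-8}$, independently of $m$ and $k$.

The Rademacher statement follows from Lemma A.1(g). ∎

### A.5 Concrete heads

For $y=(y_1,\dots,y_m)$, and matrices $W$ with at most $d$ columns,

$$\mathbb E\sup_{\|W\|_{2,1}\le R}\sum_i\langle g_i,W^\top y_i\rangle\le R\,\mathbb E\max_{j\le d}\Big\|\sum_ig_{ij}y_i\Big\|\le R\,\|y\|\,\big(1+\sqrt{2\log d}\big).\tag{11}$$

The last step holds because each norm has mean at most $\|y\|$ and is $\|y\|$-Lipschitz in $g$. For matrices $U_i$, Cauchy–Schwarz gives

$$\mathbb E\sup_{\|W\|_F\le R}\sum_ig_i\langle W,U_i\rangle\le R\Big(\sum_i\|U_i\|_F^2\Big)^{1/2}.\tag{12}$$

The first row of the table in Section 4.2 follows from (12). The second follows by taking the absolutely convex hull of single neurons and applying Lemma A.1(b). For the third, $\beta$ is a combination of indicators of half-lines, with total absolute weight at most $R$. After sorting the sample by position, Doob's inequality bounds the expected largest absolute partial sum of the $g_i$ by $O(\sqrt m)$.

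*Proof of Corollary 4.4.* By (12), $\mathcal G_m(\mathcal S)\le B_{QK}B_X^2/\sqrt m$. By (11), $\mathcal G_m(\mathcal V)\lesssim B_V^{2,1}B_X\sqrt{\log(2d)/m}$. Apply Theorem 4.1 with $B=B_VB_X$, and then apply Lemma A.1(b) to $\sigma$. ∎

### A.6 Proof of Theorem 4.5

We use Theorem 2 of Maurer (2016). Write $G(D)=\mathbb E\max_{y\in D}\langle g,y\rangle$ for a finite Euclidean set $D$. Let $\Phi$ be a finite class of $L_\Phi$-Lipschitz maps from $D$ to a Euclidean space. Suppose that $\mathbb E\max_{\phi\in\Phi}\langle g,\phi(y)-\phi(y')\rangle\le R_\Phi\|y-y'\|$ for all $y,y'\in D$. Then, for any $y_0\in D$,

$$G(\Phi(D))\lesssim L_\Phi\,G(D)+R_\Phi\operatorname{diam}(D)+G(\Phi(y_0)).\tag{13}$$

Put $J=C_{2,1}\sqrt{\log2d}$ and $\kappa(\mathcal H)=\sqrt m\,\mathcal G_m(\mathcal H)$. Let $\mathcal H$ be a class bounded in norm by $B$. Combining (11) and (13) gives

$$\kappa\big(\{W^\top h:\ h\in\mathcal H,\ \|W\|_2\le C_2,\ \|W\|_{2,1}\le C_{2,1}\}\big)\lesssim C_2\,\kappa(\mathcal H)+BJ.\tag{14}$$

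Let $\kappa_l$ be the value of $\kappa$ for the class of maps $(X,t)\mapsto Y^{(l)}_t$. These maps have norm at most one, and $\kappa_1=0$. We view the attention in layer $l$ as a head whose tokens are the triples $(X,\tau,t)$.

By (14), its values have $\kappa\lesssim C_2\kappa_l+J$. They are bounded by $C_2$.

For its scores, apply (13) to the maps $(x_i,y_i)_{i\le m}\mapsto(x_i^\top W_{QK}y_i)_{i\le m}$. On products of unit balls, these maps have $L_\Phi\le\sqrt2\,C_2$. By (12), they also have $R_\Phi\le\sqrt2\,C_{2,1}$ and $G(\Phi(y_0))\le C_{2,1}\sqrt m$. The set of input pairs has diameter $O(\sqrt m)$ and $G(D)\le2\sqrt m\,\kappa_l$. Thus the scores also have $\kappa\lesssim C_2\kappa_l+J$.

By Theorem 4.1, the attention output has $\kappa\lesssim(1+C_2)(C_2\kappa_l+J)$. The map $\sigma\circ\Pi$ is $L_\sigma$-Lipschitz and bounded by $L_\sigma$. Applying (14) to $W_C$, followed by the $1$-Lipschitz map $\Pi$, gives

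$$\kappa_{l+1}\le\rho\,\kappa_l+CL_\sigma(1+C_2)^2J.$$

For the readout, use (11) and (13) with a single column of norm at most $B_w$. This gives $\kappa(\mathcal F^{(L)})\lesssim B_w(\kappa_{L+1}+1)$. Unrolling the recursion and applying Lemma A.1(g) completes the proof. ∎

## Appendix B. Proofs of lower bounds

*Proof of Proposition 5.1.* On a context consisting of copies of one token $x$, the head outputs $v(x)$. This gives the lower bound $\mathcal G_m(\mathcal V)$.

Now take a context with equally many copies of $x\ne x_0$ and of $x_0$, and use the specified value function. The output is $Be_1/(1+e^{-s(x)})$. The logistic function has derivative at least $1/6$ on $[-1,1]$, so $s(x)$ is a $(6/B)$-Lipschitz function of this output. At $x=x_0$, the score is fixed. Lemma A.1(b) gives the lower bound $B\,\mathcal G_m(\mathcal S)/6$. ∎

*Proof of Proposition 5.2.* For each $t\in[T]$, take a function $\mathbb R^T\to[0,1]$ that is $4$-Lipschitz in $\ell_\infty$, equals $1$ within $\ell_\infty$ distance $1/8$ of $e_t$, and vanishes beyond distance $3/8$. Convolve it with a smooth probability density supported in the $\ell_\infty$ ball of radius $1/16$. The resulting smooth functions $\chi_t$ have disjoint supports, and satisfy $\chi_t(e_t)=1$ and $\|\nabla\chi_t\|_1\le4$.

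Let $\mu$ be the uniform distribution on $[T]$, and define

$$\mathsf{Norm}(y)=\mu+\sum_t\chi_t(y)\,(e_t-\mu).$$

This map takes values in the simplex, and its Jacobian has entrywise $\ell_1$ norm at most $2\cdot4=8$. It fixes every $e_t$. Sparsemax also fixes every $e_t$, and this is the only property used below.

We adapt the binary encoding from Proposition 4.4 of Edelman et al. Tokens are triples $(j,t,y)\in[r]\times[T]\times\{\pm1\}$. The value of such a token is $y$, and its score is $W_{jt}$, where $\|W\|_F\le\sqrt r$. By (12), $\mathcal G_m(\mathcal S)\le\sqrt{r/m}$.

Identify $[T]$ with $\{\pm1\}^\ell$. For $(j,a)\in[r]\times[\ell]$, let $X_{j,a}$ be the context whose token at position $t$ is $(j,t,t_a)$. Given any labels $y_{j,a}\in\{\pm1\}$, let row $j$ of $W$ be the indicator of the position $(y_{j,1},\dots,y_{j,\ell})$. Then $\|W\|_F=\sqrt r$, and the head outputs $y_{j,a}$ on $X_{j,a}$.

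All sign patterns on these $r\ell$ contexts are thus realized, so $\mathcal G_{r\ell}\ge\sqrt{2/\pi}$. Lemma A.1(d) gives $\mathcal G_m\ge\sqrt{r\ell/(\pi m)}$ for $m\ge r\ell$. ∎
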